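# On primal regularity estimates for bunches of operators with reflexive kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a mapping between Banach spaces be strictly approximated by a bounded convex set of linear operators whose common rate of surjection exceeds the error of the approximation. By a theorem going back to Fabian and Preiss, the mapping is linearly open if the domain space is reflexive. We show that, for single-valued mappings, it suffices that the kernel of one of the operators be reflexive. No compactness or closedness of the set and no smoothness of the spaces is needed. For mappings with closed graph whose values are parallel to a closed subspace $Z$, the same holds if the preimage of $Z$ under one of the operators is reflexive. Closed convex constraints are allowed, with weak compactness in place of reflexivity. In the unconstrained case the condition is exact: every surjection violating it belongs to a set of operators for which the conclusion fails. We also determine the pairs of spaces for which the weak operator closure preserves the rate of surjection of every bounded convex set of operators.

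**Key Words.** linear openness, metric regularity, pseudo strict prederivative, reflexive kernel, tauberian operator, method of continuity, weak operator topology

**AMS Subject Classification (2020)** 49J53, 49J52, 47J07, 46B10.

## 1 Introduction

A basic way of proving that a mapping is open with a linear rate is to compare it with surjective linear operators. In the Lyusternik–Graves theorem one operator is enough. A non-smooth or set-valued mapping $F:X\rightrightarrows Y$ calls for a whole convex bunch $\mathcal A$ of operators, and the comparison near a point $(\bar x,\bar y)$ of the graph takes the form

$$F(x)\cap B(\bar y,r)\subset F(x')+\mathcal A(x-x')+\beta\|x-x'\|B_Y\quad\text{for all } x,x'\in\operatorname{dom}F\cap B(\bar x,r).\tag{1}$$

When $\operatorname{dom}F=X$, one expects the rates of surjection to satisfy

$$\operatorname{sur}F(\bar x,\bar y)\ge\operatorname{sur}\mathcal A-\beta,\qquad\text{where }\ \operatorname{sur}\mathcal A:=\inf_{A\in\mathcal A}\operatorname{sur}A.\tag{2}$$

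For single-valued mappings in finite dimensions this goes back to F.H. Clarke [7] and B.H. Pourciau [20]. A.D. Ioffe [14] developed the corresponding theory of prederivatives. M. Fabian and D. Preiss [11] treated bounded bunches on reflexive spaces, and Z. Páles [19] treated general Banach spaces under a compactness assumption on the bunch. R. Cibulka, M. Fabian and A.D. Ioffe [5] covered convex constraints. R. Cibulka and M. Fabian [4, Theorem 3.11] proved (2) for set-valued mappings with closed graph when $X$ is reflexive and $\mathcal A$ is bounded. All the other cases of their theorem require the sets $\mathcal Ah$ to be relatively norm compact. The later results for pseudo-Jacobians [13, 17] rest on a chain rule condition, which includes weak\* closedness of the scalarized bunch. Some assumption is necessary, as the examples in [4, Remark 3.12] show already for $Y=\mathbb R$.

In this paper we ask *which part of $X$ has to be reflexive*. More precisely, which surjections $A_0$ have the property that (2) holds for every bounded convex bunch containing $A_0$? For single-valued mappings, these turn out to be exactly the surjections with reflexive kernel. For mappings with closed graph whose values are parallel to a closed subspace $Z$ of $Y$, they are exactly those for which $A_0^{-1}(Z)$ is reflexive. The choice $Z=Y$ gives back the known reflexive case. The choice $Z=\{0\}$ covers, in particular, all bounded convex bunches of Fredholm operators between arbitrary Banach spaces.

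The proof of the reflexive case in [4] finds, for each functional $y^*$, one direction $h$ such that $\langle y^*,Ah\rangle$ is large for all $A\in\mathcal A$. Under our assumption such a direction need not exist (Remark 3.7). We use instead a method of continuity, in which the minimax theorem is applied on weakly compact fibers only.

Section 2 collects the tools. Section 3 contains the results, the main ones being Theorems 3.3 and 3.5, with comments on related work after the proofs.

**Notations and terminology.** Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces, $B_X$ and $S_X$ are the closed unit ball and the unit sphere, $B(x,r):=x+rB_X$, and $d(x,C)$ is the distance from $x$ to a set $C$. We regard $X$ as a subspace of $X^{**}$. The space of bounded linear operators is $\mathcal L(X,Y)$, and $\mathcal Ah:=\{Ah:A\in\mathcal A\}$ for $\mathcal A\subset\mathcal L(X,Y)$. SOT and WOT denote the strong and the weak operator topology. The domain and the graph of $F:X\rightrightarrows Y$ are $\operatorname{dom}F$ and $\operatorname{gph}F$. The values of $F$ are *parallel to* a subspace $Z$ if $F(x)-F(x)\subset Z$ for each $x$. A set $D$ is *admissible* if it is closed and convex and $0\in D\subset B_X$.

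## 2 Background from regularity and Banach space theory

The *rate of surjection* $\operatorname{sur}F(\bar x,\bar y)$ is the supremum of those $c>0$ for which $B(y,ct)\subset F(B(x,t))$ holds for all $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and all $t$ in some interval $(0,t_0)$. It is zero if there is no such $c$. We use the following form of Ioffe's criterion; see [15] and [4, Proposition 2.2].

**Proposition 2.1.** *Let $F:X\rightrightarrows Y$ have closed graph, let $(\bar x,\bar y)\in\operatorname{gph}F$, and let $c>0$. Assume that there are $r'>0$ and $\alpha\in(0,1/c)$ such that for each $(x,v)\in\operatorname{gph}F\cap(B(\bar x,r')\times B(\bar y,r'))$ and each $y\neq v$ there is $(x',v')\in\operatorname{gph}F$ with*
$$\|y-v'\|<\|y-v\|-c\max\{\|x'-x\|,\alpha\|v'-v\|\}.$$
*Then $\operatorname{sur}F(\bar x,\bar y)\ge c$.*

For an admissible set $D$, an operator $A\in\mathcal L(X,Y)$, and a set $\mathcal A\subset\mathcal L(X,Y)$, put
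$$\operatorname{sur}_DA:=\inf_{y^*\in S_{Y^*}}\ \sup_{h\in D}\ \langle y^*,Ah\rangle,\qquad \operatorname{sur}_D\mathcal A:=\inf_{A\in\mathcal A}\operatorname{sur}_DA.$$
The function $\operatorname{sur}_D$ is non-negative and $1$-Lipschitz on $\mathcal L(X,Y)$. By the separation theorem, $\overline{A(D)}\supset cB_Y$ if and only if $c\le\operatorname{sur}_DA$. The next lemma is standard. Its first part shows that $\operatorname{sur}_{B_X}A=\operatorname{sur}A$.

**Lemma 2.2.** *Let $D$ be admissible, let $A\in\mathcal L(X,Y)$, and let $0<c<\operatorname{sur}_DA$. Then*

*(i) $A(D)\supset cB_Y$;*

*(ii) $d\big(h,D\cap A^{-1}(N)\big)\le 2\|Ah-y\|/c$ whenever $N$ is a subspace of $Y$, $y\in N$, and $h\in D$.*

*Proof.* (i) Put $\sigma:=\operatorname{sur}_DA$ and write $c=(1-\lambda)\sigma$. Given $y\in cB_Y$, let $y_0:=y/(1-\lambda)$. Choose inductively $h_n\in D$ and $y_{n+1}\in\sigma B_Y$ with $y_n=Ah_n+\lambda y_{n+1}$. Then $(1-\lambda)\sum_{n\ge0}\lambda^nh_n$ lies in $D$ and is mapped to $y$.

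(ii) Put $\delta:=\|Ah-y\|$ and find $u\in D$ with $\delta Au=c(y-Ah)$. The point $(ch+\delta u)/(c+\delta)$ lies in $D\cap A^{-1}(N)$ and is within $2\delta/c$ of $h$. □

Weak compactness of one fiber spreads over a whole convex bunch.

**Lemma 2.3.** *Let $D$ be admissible and let $\mathcal B\subset\mathcal L(X,Y)$ be convex, with $\operatorname{sur}_DA>0$ for each $A\in\mathcal B$. Assume that $D\cap\ker A_0$ is weakly compact for some $A_0\in\mathcal B$. Then $D\cap A^{-1}(W)$ is weakly compact for each $A\in\mathcal B$ and each weakly compact $W\subset Y$.*

*Proof.* Let $\widetilde D$ be the weak\* closure of $D$ in $X^{**}$. Consider an operator $A$ such that $D\cap\ker A$ is weakly compact, and let $0<c<\operatorname{sur}_DA$. We claim that

$$c\,d(h^{**},X)\le d(A^{**}h^{**},Y)\quad\text{for each } h^{**}\in\widetilde D.\tag{3}$$

Suppose first that $A^{**}h^{**}=0$. For each convex weak\* neighborhood $U$ of $h^{**}$, the origin lies in the weak closure, hence in the norm closure, of $A(D\cap U)$. So there is a net $(h_\gamma)$ in $D$ converging weak\* to $h^{**}$ with $\|Ah_\gamma\|\to0$. By Lemma 2.2 (ii), $h^{**}$ lies in the weak\* closure of $D\cap\ker A$, and therefore in $X$.

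Now take any $h^{**}\in\widetilde D$ and $y\in Y$, and put $\delta:=\|A^{**}h^{**}-y\|$. By Goldstine's theorem, the weak\* compact set $A^{**}(\widetilde D)$ contains $cB_{Y^{**}}$. Choose $u^{**}\in\widetilde D$ and $u\in D$ with
$$\delta A^{**}u^{**}=c(y-A^{**}h^{**})\quad\text{and}\quad\|y\|Au=-cy.$$
Then $ch^{**}+\delta u^{**}+\|y\|u$ is a positive multiple of an element of $\widetilde D\cap\ker A^{**}$, so it lies in $X$. Hence $c\,d(h^{**},X)\le\delta$, which proves (3).

Next, let $\|A'-A\|<c$. If $h^{**}\in\widetilde D$ and $(A')^{**}h^{**}\in Y$, then (3) gives
$$c\,d(h^{**},X)\le d\big((A-A')^{**}h^{**},Y\big)\le\|A-A'\|\,d(h^{**},X),$$
and so $h^{**}\in X$. Thus, for weakly compact $W$, the weak\* closure of the bounded weakly closed set $D\cap(A')^{-1}(W)$ lies in $X$. This set is therefore weakly compact. In particular, so is $D\cap\ker A'$.

On a segment joining $A_0$ to another element of $\mathcal B$, the function $\operatorname{sur}_D$ exceeds some fixed $c>0$. Finitely many steps of length less than $c$ finish the proof. □

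For $D=B_X$ this belongs to the theory of tauberian operators of N. Kalton and A. Wilansky [18]. The passage to $X^{**}/X$ is the one behind H. Rosenthal's open class of strongly tauberian operators [21].

We also need a norm which is smooth along a given reflexive subspace. Partial smoothness of this kind is studied in [2], and the construction is a usual transfer argument, cf. [8].

**Lemma 2.4.** *Let $Z$ be a reflexive subspace of $Y$ and let $\gamma>0$. There is a norm $|\cdot|$ on $Y$ with $|\cdot|\le\|\cdot\|\le(1+\gamma)|\cdot|$ whose restriction to $\mathbb Re+Z$ is Fréchet differentiable at $e$, for each non-zero $e\in Y$.*

*Proof.* By Troyanski's theorem [8, Chapter VII], the reflexive space $Z^*$ has an equivalent locally uniformly rotund norm $\nu$. We may assume that $\nu\le\gamma\|\cdot\|$. Put $|y^*|^2:=\|y^*\|^2+\nu(y^*|_Z)^2$. Restriction to $Z$ is weak\*-to-weak continuous, so this is the dual of a norm $|\cdot|$ satisfying the required inequalities.

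Let $z_n\to0$ in $\mathbb Re+Z$. Let $y^*$ and $y_n^*$ be $|\cdot|$-unit functionals norming $e$ and $e+z_n$, respectively. Then $\langle y_n^*,e\rangle\to\langle y^*,e\rangle$, and so $2|y_n^*|^2+2|y^*|^2-|y_n^*+y^*|^2\to0$. By convexity, the same expression formed with $\nu$ tends to zero. Thus $y_n^*\to y^*$ in the norm of $Z^*$, and hence in the norm of $(\mathbb Re+Z)^*$. Finally,
$$0\le|e+z_n|-|e|-\langle y^*,z_n\rangle\le\langle y_n^*-y^*,z_n\rangle=o(|z_n|).\qquad\square$$

Three more classical facts will be used.

- *Minimax theorem* [12]. If $\mathcal A$ is convex, $W$ is convex and weakly compact, both are non-empty, and $b:\mathcal A\times W\to\mathbb R$ is affine in each variable and weakly continuous in the second, then $\inf_{\mathcal A}\max_Wb=\max_W\inf_{\mathcal A}b$.
- *Ekeland's principle* [9]. If $\phi$ is continuous and bounded above on a non-empty complete metric space, then there is a point $a$ with $\phi(a')-\phi(a)\le\frac12d(a',a)$ for all $a'$.
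- *James' theorem* [16]. For every non-reflexive Banach space there are bounded sequences $(u_m)$ in the space and $(v_n^*)$ in its dual with $\langle v_n^*,u_m\rangle=1$ for $n\le m$ and $\langle v_n^*,u_m\rangle=0$ for $n>m$.

## 3 Regularity statements

We begin with the case in which the approximated mapping is itself linear.

**Theorem 3.1.** *Let $D\subset X$ be admissible and let $\mathcal A\subset\mathcal L(X,Y)$ be a bounded convex set such that $D\cap\ker A_0$ is weakly compact for some $A_0\in\mathcal A$. Assume that $T\in\mathcal L(X,Y)$ and $\beta\ge0$ satisfy $d(Th,\mathcal Ah)\le\beta$ for each $h\in D$. Then $\operatorname{sur}_DT\ge\operatorname{sur}_D\mathcal A-\beta$.*

*Proof.* We may assume that $\sigma:=\operatorname{sur}_D\mathcal A>\beta$. Put $M:=\sup_{A\in\mathcal A}\|A-T\|$ and
$$\mathcal A_s:=(1-s)\mathcal A+sT,\qquad\varphi(s):=\operatorname{sur}_D\mathcal A_s,\qquad s\in[0,1].$$
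The function $\varphi$ is $M$-Lipschitz, $\varphi(0)=\sigma$, and $\varphi(1)=\operatorname{sur}_DT$.

Suppose that $\varphi$ is positive on an interval $[0,s_0]$, say $\varphi>c>0$ there. We show that

$$\varphi(s-t)\le\varphi(s)+\beta t+2M^2t^2/c\quad\text{whenever } 0<t\le s\le s_0.\tag{4}$$

Fix $\varepsilon\in(0,1)$. Choose $C\in\mathcal A_s$, $y^*\in S_{Y^*}$, and $e\in Y$ such that
$$\sup_{h\in D}\langle y^*,Ch\rangle<\varphi(s)+\varepsilon,\qquad\|e\|<1,\qquad\langle y^*,e\rangle>1-\varepsilon.$$
The set $\bigcup_{s'\le s_0}\mathcal A_{s'}$ is convex and contains $A_0$ and $C$. As $C(D)$ is bounded, Lemma 2.3 shows that the convex set $W:=D\cap C^{-1}(\mathbb Re)$ is weakly compact. For each $w\in W$ we have $\inf_{A\in\mathcal A}\langle y^*,(A-T)w\rangle\le\beta$. The minimax theorem thus yields one $A\in\mathcal A$ with
$$\langle y^*,(A-T)w\rangle<\beta+\varepsilon\quad\text{for all } w\in W.$$

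Since $\mathcal A$ is convex, $C':=C+t(A-T)$ belongs to $\mathcal A_{s-t}$. By Lemma 2.2 (i), there is $h\in D$ with $C'h=\varphi(s-t)e$. Then $\|Ch-\varphi(s-t)e\|\le Mt$, so $d(h,W)\le2Mt/c$ by Lemma 2.2 (ii). Consequently
$$(1-\varepsilon)\varphi(s-t)\le\langle y^*,Ch\rangle+t\langle y^*,(A-T)h\rangle\le\varphi(s)+\varepsilon+t\big(\beta+\varepsilon+2M^2t/c\big).$$
Letting $\varepsilon\downarrow0$ gives (4).

Add the inequalities (4) for $t=s_0/n$ and $s=t,2t,\dots,nt$, and let $n\to\infty$. We get $\varphi(s_0)\ge\sigma-\beta s_0\ge\sigma-\beta$. Hence the continuous function $\varphi$ cannot have a first zero in $[0,1]$, and we may take $s_0=1$. □

For non-linear mappings the fibers are not convex, and the minimax theorem cannot be applied to them. We get around this by smoothing.

**Theorem 3.2.** *Let $D$ and $\mathcal A$ be as in Theorem 3.1, and let $0\le\beta<\sigma:=\operatorname{sur}_D\mathcal A$. Assume that $f:D\to Y$ satisfies*

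$$d\big(f(x)-f(x'),\mathcal A(x-x')\big)\le\beta\|x-x'\|\quad\text{for all } x,x'\in D.\tag{5}$$

*Then $\overline{f(D)}\supset B(f(0),\sigma-\beta)$.*

*Proof.* The mapping $f$ is Lipschitz with the constant $L:=\beta+\sup_{A\in\mathcal A}\|A\|$. Fix $v\in Y$ with $0<\|v\|\le\sigma-\beta$.

*Step 1: separable reduction.* There are countable sets $E\subset D$, $V\subset Y$, and $\mathcal C\subset\mathcal A$, containing $0$, $v$, and $A_0$ respectively, such that:

- $E$ and $\mathcal C$ are stable under rational convex combinations, and $V$ under rational linear combinations;
- $f(E)\subset V$, and $\{y\in V:\|y\|<\sigma\}\subset A(E)\subset V$ for each $A\in\mathcal C$;
- (5) holds for $x,x'\in E$ with $\mathcal C$ in place of $\mathcal A$.

Indeed, by Lemma 2.2 (i) and (5), the requirements arising from three given countable sets are met by adding countably many elements. Repeat this countably many times and take the unions.

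Replace $D$, $X$, and $Y$ by $\overline E$, $\overline{\operatorname{span}}\,E$, and $\overline V$. Replace $\mathcal A$ by the restrictions of the operators from the norm closure of $\mathcal C$. All the assumptions are preserved and $\sigma$ does not decrease. So we may assume that $D$ contains a dense sequence $(k_i)_{i\ge1}$ whose span is dense in $X$.

*Step 2: smoothing.* Fix $\varepsilon\in(0,1)$. Let $\xi_1,\xi_2,\dots$ be independent random variables with a common $C^\infty$ density $\theta$ supported in $[\frac14,\frac34]$. The random vector $\zeta:=\sum_i2^{-i}\xi_ik_i$ takes values in $D$. Put
$$g(x):=\mathbb E\,f(x+\varepsilon\zeta)$$
whenever $x+\varepsilon\zeta\in D$ almost surely. On $(1-\varepsilon)D$, the mapping $g$ is defined, is $L$-Lipschitz, and satisfies $\|g-f\|\le L\varepsilon$.

Fix $x\in(1-\varepsilon)D$ and $h=\sum_{i\le n}a_ik_i$, and put $b_i:=2^ia_i/\varepsilon$. Adding $th$ to $x$ amounts to replacing $\xi_i$ by $\xi_i+tb_i$ for $i\le n$. Hence, if $|tb_i|\le\frac14$ for all $i\le n$, then $g(x+th)$ is defined and
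$$g(x+th)=\int_{[0,1]^n}\mathbb E\,f\Big(x+\varepsilon\sum_{i\le n}2^{-i}s_ik_i+\varepsilon\sum_{i>n}2^{-i}\xi_ik_i\Big)\prod_{i\le n}\theta(s_i-tb_i)\,ds.$$
Therefore the norm limit $T_xh:=\lim_{t\to0}(g(x+th)-g(x))/t$ exists and is linear in $h\in\operatorname{span}\{k_i\}$.

By (5), each difference quotient is the mean of a random vector with values in the closed convex set $\{y:d(y,\mathcal Ah)\le\beta\|h\|\}$. Thus $T_x$ extends to an element of $\mathcal L(X,Y)$ with $d(T_xh,\mathcal Ah)\le\beta\|h\|$ for all $h\in X$. Theorem 3.1 gives $v\in\overline{T_x(D)}$. Hence

$$\text{for each } x\in(1-\varepsilon)D\text{ there is } i\text{ with }\|T_xk_i-v\|<\varepsilon.\tag{6}$$

*Step 3: reaching $v$.* The set
$$\Omega:=\{(t,x):\ 0\le t\le1-\varepsilon,\ x\in tD,\ \|g(x)-g(0)-tv\|\le\varepsilon t\}$$
is closed in $\mathbb R\times X$ and contains $(0,0)$. Ekeland's principle provides $(t,x)\in\Omega$ such that
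$$t'-t\le\tfrac12\max\{|t'-t|,\|x'-x\|\}\quad\text{for all }(t',x')\in\Omega.$$
If $t<1-\varepsilon$, then (6) gives $(t+\tau,x+\tau k_i)\in\Omega$ for some $i$ and all small $\tau>0$. This would imply $\tau\le\tau/2$. So $t=1-\varepsilon$, and
$$\|f(x)-f(0)-v\|\le\varepsilon(2L+1+\|v\|).$$
As $\varepsilon$ was arbitrary, $f(0)+v\in\overline{f(D)}$. □

Step 2 is the known Gateaux smoothing of Lipschitz mappings by infinite convolution [1, Chapter 6], arranged so as to stay in a convex set which may have empty interior. Step 3 follows the idea of I. Ekeland's theorem [10]; see also [4, Theorem 3.1].

We can now prove the main statement.

**Theorem 3.3.** *Let $F:X\rightrightarrows Y$ have closed graph, closed convex domain, and values parallel to a closed subspace $Z$ of $Y$. Let $(\bar x,\bar y)\in\operatorname{gph}F$ and let $\mathcal A\subset\mathcal L(X,Y)$ be bounded and convex. Assume that there are positive constants $r$, $\beta$, $\varepsilon$, and $\varrho$ such that, with $D:=B_X\cap\varepsilon^{-1}(\operatorname{dom}F-\bar x)$:*

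*(A) the inclusion (1) holds;*

*(B) $A(D)\supset(\varrho+\beta)B_Y$ for each $A\in\mathcal A$;*

*(C) $D\cap A_0^{-1}(Z)$ is weakly compact for some $A_0\in\mathcal A$.*

*Then $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$.*

*Proof.* We may assume that $\bar x=0$ and $\bar y=0$. By (B), the weakly compact set $A_0(D\cap A_0^{-1}(Z))$ contains a ball of $Z$. So $Z$ is reflexive.

For the norm from Lemma 2.4, (A) holds with $r/(1+\gamma)$ in place of $r$, and (B) holds with $(\varrho+\beta)/(1+\gamma)$ in place of $\varrho+\beta$. The rate of surjection in that norm does not exceed the original rate. Since $\gamma$ is arbitrarily small, we may assume that $\|\cdot\|$ itself has the differentiability property of Lemma 2.4.

Put $\mu:=\sup_{A\in\mathcal A}\|A\|$ and $L:=\mu+\beta$. Fix $c\in(0,\varrho)$, and then $\eta\in(0,1)$ so small that
$$c':=\frac{\varrho+\beta-\mu\eta}{1+\eta}-\beta-\eta L>c+4\eta.$$
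Fix $(x,v)\in\operatorname{gph}F$ with $\|x\|,\|v\|\le\min\{r/2,\eta\varepsilon\}$, and fix $y\ne v$. By Proposition 2.1 with $\alpha:=\eta/(4c)$, it suffices to find $(x',v')\in\operatorname{gph}F$ such that

$$\|y-v'\|<\|y-v\|-\max\{c\|x'-x\|,\tfrac\eta4\|v'-v\|\}.\tag{7}$$

*Step 1: moving inside $F(x)$.* Let $e:=(y-v)/\|y-v\|$, pick $y^*\in S_{Y^*}$ with $\langle y^*,e\rangle=1$, and put $Z_1:=\mathbb Re+Z$. There is $\delta\in(0,r/2)$ such that

$$\|y-v-z\|\le\|y-v\|-\langle y^*,z\rangle+\tfrac\eta4\|z\|\quad\text{for all } z\in Z_1\cap2\delta B_Y.\tag{8}$$

Write $\Phi(h):=F(x+h)-v$, so that $0\in\Phi(0)\subset Z$. If some $w\in\Phi(0)\cap2\delta B_Y$ satisfies $\langle y^*,w\rangle>\frac\eta2\|w\|$, then $(x,v+w)$ satisfies (7) by (8). So assume from now on that

$$\langle y^*,w\rangle\le\tfrac\eta2\|w\|\quad\text{for all } w\in\Phi(0)\cap2\delta B_Y.\tag{9}$$

*Step 2: directions available at $x$.* The set
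$$D':=\{\lambda(h-x/\varepsilon):\ h\in D,\ 0\le\lambda\le1/(1+\eta)\}$$
is admissible, and $x+\varepsilon D'\subset\operatorname{dom}F$. By (B),

$$\operatorname{sur}_{D'}\mathcal A\ge\frac{\varrho+\beta-\mu\eta}{1+\eta}=c'+\beta+\eta L.\tag{10}$$

By (C) and Lemma 2.3, the set $W:=\{h\in D:A_0h=A_0x/\varepsilon\}$ is weakly compact. Hence so is $D'\cap\ker A_0$, being a closed convex subset of $[0,1]\cdot(W-x/\varepsilon)$.

Fix $\tau\in(0,\min\{\varepsilon,\delta\})$ with $12L\tau\le\eta\delta$. Put $H(h):=\mathcal Ah+\beta\|h\|B_Y$. This is a convex subset of $L\|h\|B_Y$, and $H(-h)=-H(h)$. By (A),

$$\Phi(h_1)\cap\delta B_Y\subset\Phi(h_2)+H(h_1-h_2)\quad\text{for all } h_1,h_2\in\tau D'.\tag{11}$$

*Step 3: a marginal function.* Define
$$p(w):=\langle y^*,w\rangle-\eta\|w\|,\qquad\psi(h):=\sup\{p(w):w\in\Phi(h)\cap\delta B_Y\},\quad h\in\tau D'.$$
By (9), $\psi(0)=0$. By (11) with $h_1=0$, each $\Phi(h)$ meets $L\tau B_Y$, so $\psi(h)\ge-2L\tau$.

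Again by (11), each $w\in\Phi(h)\cap\delta B_Y$ lies within $L\tau$ of a point of $\Phi(0)\cap2\delta B_Y$. So (9) gives $p(w)\le2L\tau-\frac\eta2\|w\|$. For such $w$ it follows that

$$p(w)>\psi(h)-L\tau\quad\Longrightarrow\quad\|w\|\le10L\tau/\eta\le\delta-2L\tau.\tag{12}$$

*Step 4: a single-valued mapping.* Let $N:=Z_1\cap\ker y^*$ and let $\pi:Y\to Y/N$ be the quotient mapping. Then $\pi z=\langle y^*,z\rangle\pi e$ for $z\in Z_1$. As the values of $\Phi$ are parallel to $Z$, the vector
$$f(h):=\pi w+\big(\psi(h)-\langle y^*,w\rangle\big)\pi e,\qquad h\in\tau D',\ w\in\Phi(h),$$
does not depend on $w$. Also $f(0)=0$. We claim that

$$d\big(f(h_1)-f(h_2),\pi\mathcal A(h_1-h_2)\big)\le(\beta+\eta L)\|h_1-h_2\|\quad\text{for all } h_1,h_2\in\tau D'.\tag{13}$$

Put $h:=h_1-h_2$ and take $\kappa\in(0,L\tau)$. For $i=1,2$ choose $w_i\in\Phi(h_i)\cap\delta B_Y$ with $p(w_i)>\psi(h_i)-\kappa$. By (11) and (12), there are $u_1,u_2\in H(h)$ with
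$$w_1-u_1\in\Phi(h_2)\cap\delta B_Y\quad\text{and}\quad w_2+u_2\in\Phi(h_1)\cap\delta B_Y.$$
Computing $f$ with these points, we get for $i=1,2$
$$f(h_1)-f(h_2)=\pi u_i+a_i\pi e,\qquad\text{where } a_i:=\psi(h_1)-\psi(h_2)-\langle y^*,u_i\rangle.$$
The inequality $\psi(h_2)\ge p(w_1-u_1)$ gives $a_1\le\kappa+\eta L\|h\|$. The inequality $\psi(h_1)\ge p(w_2+u_2)$ gives $a_2\ge-\kappa-\eta L\|h\|$. A suitable convex combination of the two identities therefore reads $f(h_1)-f(h_2)=\pi u+a\pi e$, with $u\in H(h)$ and $|a|\le\kappa+\eta L\|h\|$. Letting $\kappa\downarrow0$ proves (13).

*Step 5: conclusion.* Since $\pi^*$ is an isometry, (10) holds for the bunch $\pi\mathcal A$ as well. Since $N$ is reflexive, Lemma 2.3 shows that
$$D'\cap\ker(\pi A_0)=D'\cap A_0^{-1}(N\cap\mu B_Y)$$
is weakly compact. In view of (13), Theorem 3.2 applies to the mapping $D'\ni h\mapsto f(\tau h)/\tau$. It yields $h\in\tau D'$ with
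$$\|f(h)-c'\tau\,\pi e\|<\eta\tau.$$

The functional $y^*$ induces a norm-one functional on $Y/N$, whose values at $f(h)$ and $\pi e$ are $\psi(h)$ and $1$. Hence $\psi(h)>(c'-\eta)\tau$. Pick $w\in\Phi(h)\cap\delta B_Y$ with $p(w)>(c'-\eta)\tau$.

We also have $d(\pi w,\mathbb R\pi e)<\eta\tau$. So there is $z\in Z_1$ with $\|w-z\|<\eta\tau$, and then $\|z\|\le2\delta$. By (8),
$$\|y-v-w\|\le\|y-v\|-\langle y^*,w\rangle+\tfrac\eta4\|w\|+3\eta\tau<\|y-v\|-(c'-4\eta)\tau-\tfrac{3\eta}4\|w\|.$$
As $\|h\|\le\tau$ and $c'-4\eta>c$, the pair $(x+h,v+w)$ satisfies (7). Thus $\operatorname{sur}F(0,0)\ge c$ for every $c<\varrho$. □

Conditions (A) and (B) are those of [4, Theorem 3.11]. If $X$ is reflexive, then (C) holds with $Z=Y$, and we recover case (c4) of that theorem. For a single-valued mapping, (C) holds with $Z=\{0\}$ as soon as $\ker A_0$ is reflexive. In the special case where $A_0$ is invertible and $F$ is single-valued and defined around $\bar x$, the classical method of continuity is enough, because the mappings $(1-s)A_0+sF$ are then uniformly bi-Lipschitz near $\bar x$. Inequality (4) replaces this a priori estimate when the kernel is non-trivial.

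For an illustration, let $X=W^{1,\infty}([0,1],\mathbb R^n)$, $Y=L^\infty([0,1],\mathbb R^n)\times\mathbb R^m$, and $Z=\{0\}\times\mathbb R^m$. This is the setting of a differential equation with set-valued boundary conditions. Suppose that the first component of one operator $A_0\in\mathcal A$ is $x\mapsto\dot x+Qx$, where $Q$ is a bounded measurable matrix function. Then $A_0^{-1}(Z)$ has dimension $n$, so (C) holds whatever the rest of the bunch is.

The theorem also applies to sums.

**Corollary 3.4.** *Let $G:X\rightrightarrows Y$ have closed convex graph, let $f:B(\bar x,r)\to Y$, and let $\bar y\in f(\bar x)+G(\bar x)$. Let $\mathcal A\subset\mathcal L(X,Y)$ be bounded and convex, and put $G_A:=f(\bar x)+A(\cdot-\bar x)+G$. Assume that, for some $\beta,\varrho>0$ and $\varepsilon\in(0,r]$:*

*(A) $f(x)-f(x')\in\mathcal A(x-x')+\beta\|x-x'\|B_Y$ for all $x,x'\in B(\bar x,r)$;*

*(B) $G_A(B(\bar x,\varepsilon))\supset B(\bar y,\varepsilon(\varrho+\beta))$ for each $A\in\mathcal A$;*

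*(C) $G_{A_0}^{-1}(\bar y)\cap B(\bar x,\varepsilon)$ is weakly compact for some $A_0\in\mathcal A$.*

*Then $\operatorname{sur}(f+G)(\bar x,\bar y)\ge\varrho$.*

*Proof.* We may assume that $\bar x=0$ and $\bar y=f(0)=0$. Put $M:=\varrho+\beta+\sup_{A\in\mathcal A}\|A\|$, and equip $X\times Y$ with the norm $\max\{\|x\|,\|w\|/M\}$. Apply Theorem 3.3, with $Z=\{0\}$, to the mapping $(x,w)\mapsto f(x)+w$ defined on $\operatorname{gph}G\cap(rB_X\times Y)$ and to the operators $(x,w)\mapsto Ax+w$, $A\in\mathcal A$.

Condition (A) of the theorem is clear. Condition (B) holds because $\|x\|\le\varepsilon$ and $\|Ax+w\|\le\varepsilon(\varrho+\beta)$ force $\|w\|\le\varepsilon M$. The set in condition (C) is the image of $G_{A_0}^{-1}(0)\cap\varepsilon B_X$ under $x\mapsto(x,-A_0x)/\varepsilon$, so it is weakly compact. Finally, if $(x,y)\in\operatorname{gph}(f+G)$ is close to the origin, then so is $(x,y-f(x))\in\operatorname{gph}G$. The openness therefore passes to $f+G$. □

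In [3] and [4, Theorem 3.6], the graph of $G$ need not be convex, but $\mathcal A$ is norm compact. The corollary shows that, for convex graphs and under the uniform condition (B), compactness of the bunch can be traded for weak compactness of one fiber.

We now show that, without constraints, the assumption of Theorem 3.3 is exact.

**Theorem 3.5.** *Let $A_0\in\mathcal L(X,Y)$ be surjective and let $Z$ be a closed subspace of $Y$. The following are equivalent.*

*(i) The space $A_0^{-1}(Z)$ is reflexive.*

*(ii) The estimate (2) holds whenever $\mathcal A\ni A_0$ is bounded and convex, and $F$ has closed graph, domain $X$, and values parallel to $Z$, and satisfies (1) at $(\bar x,\bar y)\in\operatorname{gph}F$ for some $r,\beta>0$.*

*(iii) We have $F(X)=Y$ whenever $\mathcal A\ni A_0$ is bounded and convex with $\operatorname{sur}\mathcal A>0$, and $F$ has closed linear graph, domain $X$, and values parallel to $Z$, and satisfies (1) at $(0,0)$ for all $r,\beta>0$.*

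*Proof.* Theorem 3.3, applied with any positive $\varrho<\operatorname{sur}\mathcal A-\beta$, shows that (i) implies (ii). Taking $\beta<\operatorname{sur}\mathcal A$, we see that (ii) implies (iii).

Suppose that (i) fails. Since $A_0^{-1}(Z)/\ker A_0$ is isomorphic to $Z$, one of the spaces $\ker A_0$ and $Z$ is non-reflexive. In each case we refute (iii).

*Case 1: $\ker A_0$ is non-reflexive.* Choose $y_0\in Y$ and $y_0^*\in Y^*$ with $\langle y_0^*,y_0\rangle=1$, and put $x_0^*:=A_0^*y_0^*$. Add an element of $(\ker A_0)^{\perp\perp}\setminus X$ to a preimage of $y_0$. This gives $z^{**}\in X^{**}$ with $A_0^{**}z^{**}=y_0$ and $\delta:=d(z^{**},X)>0$. In particular, $\langle z^{**},x_0^*\rangle=1$. Let $m:=\|x_0^*\|+2/\delta$, and define
$$\mathcal A:=\{A_0-\langle x^*,\cdot\rangle y_0:\ \langle z^{**},x^*\rangle=0,\ \|x^*\|\le m\},\qquad T:=A_0-\langle x_0^*,\cdot\rangle y_0.$$
The set $\mathcal A$ is bounded and convex, and it contains $A_0$. For $A\in\mathcal A$ and $y^*\in S_{Y^*}$ we have $\langle z^{**},A^*y^*\rangle=\langle y^*,y_0\rangle$. Hence
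$$\operatorname{sur}A_0\le\|A_0^*y^*\|\le\|A^*y^*\|+m|\langle y^*,y_0\rangle|\le(1+m\|z^{**}\|)\|A^*y^*\|,$$
and so $\operatorname{sur}\mathcal A>0$.

Let $E$ be a finite-dimensional subspace of $X$. The norm of $z^{**}$ on $E^\perp$ equals $d(z^{**},E)\ge\delta$. So there is $u^*\in E^\perp$ with $\langle z^{**},u^*\rangle=1$ and $\|u^*\|\le2/\delta$. The element of $\mathcal A$ given by $x^*:=x_0^*-u^*$ coincides with $T$ on $E$. Thus $F:=T$ satisfies (1), even with $\beta=0$, while $T(X)\subset\ker y_0^*$.

*Case 2: $Z$ is non-reflexive.* Choose $y_0\in Z$ and $y_0^*\in Y^*$ with $\langle y_0^*,y_0\rangle=1$. Put $Y_0:=\ker y_0^*$ and $Z_0:=Z\cap Y_0$. The space $Z_0$ is non-reflexive. Take $(u_m)$ and $(v_n^*)$ from James' theorem for $Z_0$, and extend the functionals to $Y_0$ with the same norms. A weak\* cluster point of $(v_n^*)$ vanishes at every $u_m$. After subtracting it from each $v_n^*$, we may assume that

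$$\inf_n|\langle v_n^*,w\rangle|=0\quad\text{for each } w\in Y_0.\tag{14}$$

Define $S_n\in\mathcal L(Y,Y)$ by
$$S_n(w+ty_0):=w+tu_n-\langle v_n^*,w\rangle y_0,\qquad w\in Y_0,\ t\in\mathbb R,$$
and let $\mathcal S:=\operatorname{co}\{I,S_1,S_2,\dots\}$. Consider $S=\lambda_0I+\sum_{n\ge1}\lambda_nS_n\in\mathcal S$. With $u:=\sum_{n\ge1}\lambda_nu_n$ and $v^*:=\sum_{n\ge1}\lambda_nv_n^*$, the equation $S(w+ty_0)=w'+t'y_0$ is equivalent to
$$w=w'-tu,\qquad\big(\lambda_0+\langle v^*,u\rangle\big)t=t'+\langle v^*,w'\rangle.$$
Moreover,
$$\lambda_0+\langle v^*,u\rangle=\lambda_0+\sum_{1\le n\le m}\lambda_n\lambda_m\ge\lambda_0+\tfrac12(1-\lambda_0)^2\ge\tfrac12.$$
So the elements of $\mathcal S$ are invertible, with uniformly bounded inverses. Hence the bounded convex set $\mathcal A:=\{SA_0:S\in\mathcal S\}$ contains $A_0$ and has $\operatorname{sur}\mathcal A>0$.

Let $P$ be the projection of $Y$ onto $Y_0$ along $y_0$, and put $F(x):=PA_0x+Z_0$. This mapping has closed linear graph and values parallel to $Z$, and $F(X)\subset Y_0$. If $A_0(x-x')=w+ty_0$ with $w\in Y_0$, then, since $u_n\in Z_0$,
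$$F(x)=F(x')+S_nA_0(x-x')+\langle v_n^*,w\rangle y_0\quad\text{for each } n.$$
By (14), the inclusion (1) holds for all $r,\beta>0$. □

In [4, Remark 3.12] it is asked whether $\operatorname{sur}\mathcal A$ is preserved under the SOT or the WOT closure. For bounded convex sets, this is confirmed there when $X$ is reflexive, and counterexamples with $Y=\mathbb R$ are given for several classes of non-reflexive spaces. We can describe all the pairs of spaces for which the answer is positive.

**Corollary 3.6.** *The equality $\operatorname{sur}\overline{\mathcal A}^{WOT}=\operatorname{sur}\mathcal A$ holds for all non-empty bounded convex sets $\mathcal A\subset\mathcal L(X,Y)$ if and only if every surjection in $\mathcal L(X,Y)$ has reflexive kernel. The same is true with SOT in place of WOT.*

*Proof.* Assume that all surjections have reflexive kernel. If $\operatorname{sur}\mathcal A=0$, there is nothing to prove. Otherwise, take $T\in\overline{\mathcal A}^{WOT}$. By convexity, $Th\in\overline{\mathcal Ah}$ for each $h$. Theorem 3.1 with $D=B_X$ and $\beta=0$ gives $\operatorname{sur}T\ge\operatorname{sur}\mathcal A$. Conversely, the non-surjective operator $T$ from Case 1 above lies in $\overline{\mathcal A}^{SOT}$. □

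For $Y=\mathbb R$, the condition says that $X$ is reflexive. But it also holds whenever $\dim X^{**}/X=\dim Y^{**}/Y<\infty$, because this dimension is additive over a subspace and the corresponding quotient [6]. So the answer is positive, for instance, when both $X$ and $Y$ are the non-reflexive James space.

**Remark 3.7.** Let $X$ be any non-reflexive space, and take $Y=Z=X$ and $A_0=I$ in Case 2. We obtain a bounded convex set $\mathcal S$ of uniformly invertible operators. By Theorem 3.5, the estimate (2) holds for every single-valued mapping on $X$ with closed graph that is approximated by $\mathcal S$. Yet $\mathcal S$ also approximates, with arbitrarily small error, the constant set-valued mapping whose value is the hyperplane $Y_0$. Thus the single-valued and the set-valued theories differ in every non-reflexive space.

Moreover, (14) gives $\inf_{S\in\mathcal S}\langle y_0^*,Sh\rangle\le0$ for each $h\in X$. So the dual condition (21) of [4, Theorem 3.8] fails for this bunch, and Theorem 3.3 cannot be reduced to that condition.

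We do not know whether Theorem 3.3 remains true if $\ker A_0$ is reflexive and the values of $F$ are merely weakly compact, without being parallel to one reflexive subspace.
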